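# On the VC Dimension of Neural Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VC dimension of a ReLU network with $d$ inputs and one hidden layer of $m$ units is known to be of order $dm\log m$ for $d\ge4$. DeVore, Hanin and Petrova left its order open for $d=2,3$. This paper determines both the order and the leading constant: the VC dimension is $(1+o(1))(d-1)\,m\log_2m$ as $m\to\infty$, uniformly over all $d\ge2$. In every fixed dimension $d\ge2$, the problem is also solved for all continuous piecewise polynomial activation functions, and only two constants occur. The constant is $d-1$ if the activation function has one breakpoint, and $d$ if it has two or more, as hard tanh and ReLU6 do. Threshold networks have the constant $d-1$, and the same formulas hold for the pseudo-dimension.

**Keywords:** VC dimension, pseudo-dimension, one hidden layer, ReLU network, discrepancy.

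## 1 Introduction

The VC dimension of a class of classifiers governs the number of examples needed to learn it. It also measures storage, being the largest number of points on which every labeling can be realized. For neural networks it has been studied since the 1980s, mostly up to constant or logarithmic factors.

The problem has two parts. An upper bound comes from counting the labelings that a network can produce. A lower bound requires one point set on which all labelings are produced, including the least favorable ones. The two can meet only if almost every bit allowed by the count is put to use.

Even for one hidden layer, this has not been achieved in fixed input dimension. The difficulty is that a unit acts on a whole half-space. A unit placed to correct a few labels disturbs many others, and confining its effect with additional units wastes a constant factor.

This paper shows that no such loss is necessary. For every fixed $d\ge2$ and every continuous piecewise polynomial activation function $\sigma$, the networks with $m$ hidden units have VC dimension

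$$
\begin{cases}(d-1+o(1))\,m\log_2m&\text{if $\sigma$ has exactly one breakpoint},\\ (d+o(1))\,m\log_2m&\text{if $\sigma$ has at least two breakpoints}.\end{cases}\tag{1.1}
$$

The first case does not need continuity.

### 1.1 Related Work

For threshold networks with $W$ weights, Baum and Haussler (1989) proved the upper bound $O(W\log W)$. Its order was attained by Maass (1994) and, with one hidden layer, by Sakurai (1993), whose bounds differ by a factor of two when the input dimension is large. Bounds for piecewise polynomial activation functions were given by Bartlett, Maiorov and Meir (1998), Sakurai (1998) and Bartlett et al. (2019). These results do not determine the leading term for one hidden layer in fixed dimension.

The closest work is lemma 3.8 of DeVore, Hanin and Petrova (2021) on ReLU networks with one hidden layer. It gives VC dimension $m+1$ for $d=1$ and order $m\log m$ for $d\ge4$. For $d=2,3$ it gives only the bounds $m+1$ and $O(m\log m)$, and the authors point out the gap. Their lower bound comes from the theorem of Csikós, Kupavskii and Mustafa (2018) that unions of $m$ half-spaces have VC dimension $\Theta(dm\log m)$ for $d\ge4$. That route is closed for $d\le3$, where such unions have VC dimension $O(m)$.

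Our point sets are built from random subsets of a grid. Balogh and Solymosi (2018) and Hoshen and Samotij (2026) used such subsets for lower bounds on $\varepsilon$-nets for lines, and the latter obtained the optimal order. We need a different property, concerning signed sums and with a sharp constant.

Several of our techniques have earlier sources.

- Fixing polynomial pieces one after another by one-sided functions is classical for splines (Schumaker, 2007). It was used for ReLU interpolation by Zhang et al. (2017) and for ordered hyperplanes by Huang (2024). Our lemma 1 is an instance.
- Sharing auxiliary gates until their number is negligible is a theme of circuit synthesis (Lupanov, 1973).
- Lemma 4 uses Maurey's sampling argument (Pisier, 1981), and lemma 6 is a truncated second-moment argument.
- Section 6 is a form of boosting (Freund, 1995; Friedman, Hastie and Tibshirani, 2000). Its accounting resembles the greedy encoding of sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014).

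### 1.2 Road Map of the Paper

**Section 2** proves the upper bound (theorem 1). **Section 3** shows that one unit can do the work of the indicator function of a hyperplane, or of two parallel hyperplanes if $\sigma$ has several breakpoints (theorem 2).

The next three sections shatter a set with as few of these indicator functions as possible. **Section 4** introduces a grid. **Section 5** finds a subset of it on which every function that is not too small correlates strongly with some hyperplanes (theorem 3). **Section 6** turns this correlation into an exact realization of every labeling (theorem 4).

**Section 7** proves equation 1.1 (theorem 5) and its uniformity in $d$ for ReLU networks (corollary 1). **Section 8** collects the main points, and **section 9** states two open problems.

Throughout, $[n]=\{1,\dots,n\}$. For functions on a finite set we write $\langle f,g\rangle=\sum_xf(x)g(x)$, and $g(H)$ is the sum of $g$ over the points lying in $H$. In particular, $g^2(H)$ is a sum of squares.

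## 2 Upper Bound

The upper bound follows the usual partition of the parameter space. To obtain the right constant, the hidden units must be counted without regard to their order.

### 2.1 Preliminaries

**Definition 1 (Breakpoints and jumps).** A function $\sigma$ is piecewise polynomial with $q\ge1$ breakpoints $t_1<\dots<t_q$ if it equals polynomials $P_0,\dots,P_q$ on $(-\infty,t_1],(t_1,t_2],\dots,(t_q,\infty)$, respectively, and $P_r\ne P_{r-1}$ for all $r$. Its $r$th jump is the nonzero polynomial $R_r(s)=(P_r-P_{r-1})(t_r+s)$. Thus

$$
\sigma(t)=P_0(t)+\sum_{r=1}^qR_r(t-t_r)\,\mathbf 1[t>t_r].\tag{2.1}
$$

We put $\Delta=\max_r\deg P_r$, $\Delta'=\max_r\deg R_r$ and

$$
p=\min\{q,2\},\qquad\kappa=d-2+p.\tag{2.2}
$$

**Example.** ReLU, leaky ReLU, the powers of ReLU and the threshold function have $\kappa=d-1$. Hard tanh, ReLU6 and hard swish have $\kappa=d$.

**Definition 2 (Networks and their dimensions).** The class $\mathfrak N_\sigma(d,m)$ consists of the functions

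$$
f(x)=a_0+\sum_{i=1}^ma_i\,\sigma(w_i\cdot x+b_i),\qquad x\in\mathbb R^d,
$$

with arbitrary real parameters. Its pseudo-dimension $\operatorname{Pdim}$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and numbers $c_1,\dots,c_n$ such that $(\mathbf 1[f(x_j)>c_j])_{j\le n}$ takes all $2^n$ values as $f$ varies. Its VC dimension $\operatorname{VC}$ is defined in the same way with all $c_j=0$.

We use two standard facts.

**(F1)** Open half-spaces cut at most $2(en/r)^r$ different subsets from $n\ge r$ points of $\mathbb R^r$ (Cover, 1965).

**(F2)** If $Q_1,\dots,Q_n$ are polynomials of degree at most $s\ge1$ in $W\le n$ variables, then $(\mathbf 1[Q_j>0])_{j\le n}$ takes at most $2(2esn/W)^W$ values (Anthony and Bartlett, 1999, theorem 8.3).

### 2.2 Counting Labelings

**Theorem 1 (Upper bound).** *For every piecewise polynomial $\sigma$ with at least one breakpoint there is a constant $C_\sigma$ such that, for all $d\ge2$ and $m\ge4$,*

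$$
\operatorname{Pdim}\mathfrak N_\sigma(d,m)\le\kappa m\log_2m+C_\sigma\,dm\log_2\log_2m.
$$

*Proof.* Suppose that $n=umd$ points are shattered in the sense of definition 2. We may assume $u\ge3$. The *type* of a unit is the set of pairs $(j,r)$ with $w\cdot x_j+b>t_r$. Apply (F1) to the points $x_j\in\mathbb R^d$ if $q=1$, and to the points $(x_j,t_r)\in\mathbb R^{d+1}$ otherwise. In both cases there are at most $T=2(equm)^{\kappa+1}$ types. Since $T\ge m$, there are at most $(2eT/m)^m$ multisets of $m$ types.

Permuting the units does not change $f$, so we fix one ordering of each multiset. The values $f(x_j)-c_j$ are then fixed polynomials of degree at most $\Delta+1$ in $W=m(d+2)+1$ parameters, where $md\le W\le3md$. By (F2),

$$
2^{umd}\le\big(4e(equ)^{\kappa+1}m^\kappa\big)^m\cdot2\big(2e(\Delta+1)u\big)^{3md}.
$$

Hence $u\le(\kappa/d)\log_2m+5\log_2u+C$, with $C$ depending only on $\sigma$. This first gives $u=O(\log m)$, and substituting that bound into the right-hand side proves the theorem. ∎

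## 3 From Hyperplanes to Units

From now on, $d\ge2$ is fixed, and either $q=1$ or $\sigma$ is continuous. We replace each point of a set by a short vertical stack of points. On a stack that it does not cut, a unit is a polynomial. The sum of all these polynomials can be cancelled at a cost that does not depend on the number of points in a stack.

### 3.1 Atoms and Stacks

For $\alpha\in\mathbb R^{d-1}$, write $\ell_\alpha(x)=x_d-\sum_{i<d}\alpha_ix_i$. The hyperplane with slope $\alpha$ and intercept $b$ is $H(\alpha,b)=\{x:\ell_\alpha(x)=b\}$. If $q\ge2$, let $\nu\in\{\pm1\}$ be the sign of $R_1(s)R_2(s)$ for small $s>0$, and put $\xi_r=(t_r-t_1)/(t_2-t_1)$.

**Definition 3 (Atom).** If $p=1$, an atom is a function $\omega=\mathbf 1_{H(\alpha,b)}$. If $p=2$, an atom is a function

$$
\omega=\mathbf 1_{H(\alpha,b)}+\nu\mathbf 1_{H(\alpha,b')},\qquad b\ne b'.
$$

An atom is *clean* for a set $S$ if $S$ misses the hyperplanes $H(\alpha,\min\{b,b'\}+\xi_r|b-b'|)$ for $3\le r\le q$. For $q\le2$, every atom is clean.

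**Example.** On a finite set $S$, the indicator function of any one point $x$ is the restriction of a clean atom. Choose $\alpha$ so that $\ell_\alpha$ is injective on $S$, take $b=\ell_\alpha(x)$, and, if $p=2$, take $b'>\max_S\ell_\alpha$. We call this a *singleton atom*.

**Definition 4 (Stacks).** Let $S\subset\mathbb R^d$ have $n$ points, let $L\ge1$ be an integer, and let $\delta>0$ be small. The stack over $x\in S$ consists of the points $x^{(i)}=x+(0,\dots,0,i\delta)$ for $i\in[L]$, and $i$ is the *level* of $x^{(i)}$. The union $\hat S$ of the stacks has $Ln$ points. Let $\mathcal V$ be the space of functions on $\hat S$ that are sums of

- a polynomial on $\mathbb R^d$ of degree at most $\Delta$, and
- a function whose restriction to each stack is a polynomial of degree at most $\Delta'$ in the level.

**Lemma 1.** *For all sufficiently small $\delta$, every function in $\mathcal V$ is a linear combination of at most $C_1n$ units on $\hat S$, where $C_1$ depends only on $\sigma$ and $d$.*

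*Proof.* Choose $\ell=\ell_\alpha$ injective on $S$. For small $\delta$, it maps the stacks into disjoint closed intervals $I_1<\dots<I_n$. Choose $r$ with $\deg R_r=\Delta'$. For each $i$, choose $\Delta'+1$ distinct knots $b$ below $I_i$ and, if $i>1$, above $I_{i-1}$. If $w>0$ is small enough, then on $\hat S$

$$
\sigma\big(t_r+w(\ell-b)\big)=P_{r-1}\big(t_r+w(\ell-b)\big)+R_r\big(w(\ell-b)\big)\mathbf 1[\ell>b]
$$

for all these knots. The first term is a polynomial on $\mathbb R^d$ of degree at most $\Delta$.

The second terms belonging to $I_i$ vanish on the earlier stacks. On the $i$th stack they span the polynomials of degree at most $\Delta'$, because $\Delta'+1$ distinct translates of a polynomial of degree $\Delta'$ are linearly independent, by Taylor's formula and the Vandermonde determinant. Treating the stacks in order, we match any element of $\mathcal V$ up to a polynomial on $\mathbb R^d$ of degree at most $\Delta$.

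It remains to realize such a polynomial. Take a piece $P$ of $\sigma$ of degree $\Delta$. For $(w,b)$ in some nonempty open subset of $\mathbb R^{d+1}$, the unit $\sigma(w\cdot x+b)$ equals $P(w\cdot x+b)$ on $\hat S$. A linear functional on the polynomials of degree at most $\Delta$ that annihilates these functions annihilates $P(w\cdot x+b)$ for all $(w,b)$. Differentiating in $w$ at $w=0$ shows that it annihilates every monomial. So these functions span, and $\binom{d+\Delta}{d}$ further units suffice. ∎

### 3.2 One Unit for Each Atom

**Lemma 2.** *Let $\omega$ be an atom that is clean for $S$, and let $j\in[L]$. For all sufficiently small $\delta$, there are a unit and a constant $c_\omega\ne0$ such that, on $\hat S$, the unit differs by an element of $\mathcal V$ from a function $G$ with*

$$
G(x^{(i)})=0\quad(i<j),\qquad G(x^{(j)})=c_\omega\,\omega(x)
$$

*for all $x\in S$. For ReLU, $c_\omega>0$.*

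*Proof.* **Case $p=1$.** Take the unit $\sigma(z)$ with $z=t_1+s+\ell_\alpha-b-j\delta$, where $0<s<\delta$ and $R_1(s)\ne0$. If $x\notin H(\alpha,b)$ and $\delta$ is small, then $z-t_1$ has constant sign on the stack over $x$. The truncated term of equation 2.1 is therefore a polynomial of degree at most $\Delta'$ there. If $x\in H(\alpha,b)$, then $z(x^{(i)})-t_1=s+(i-j)\delta$. The truncated term then vanishes for $i<j$ and equals $R_1(s)$ for $i=j$. Let $G$ be this term on the stacks over $H(\alpha,b)$ and zero elsewhere, and let $c_\omega=R_1(s)$.

**Case $p=2$.** Exchanging $b$ and $b'$ multiplies $\omega$ by $\nu$, so assume $b<b'$. Take the unit $\sigma(z)$ with

$$
z=t_1+s_1+w(\ell_\alpha-b-j\delta),\qquad w=\frac{t_2+s_2-t_1-s_1}{b'-b}.
$$

When $\delta=s_1=s_2=0$, cleanness implies that $z(x)=t_r$ for $x\in S$ only in two situations: $r=1$ and $x\in H(\alpha,b)$, or $r=2$ and $x\in H(\alpha,b')$. For small $\delta,s_1,s_2$ and every other pair $(x,r)$, the $r$th truncated term of equation 2.1 is thus a polynomial of degree at most $\Delta'$ on the stack over $x$. In the two exceptional situations,

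$$
z(x^{(i)})-t_r=s_r+w(i-j)\delta.
$$

Continuity of $\sigma$ gives $R_1(0)=R_2(0)=0$. After fixing $\delta$, we can therefore choose arbitrarily small $s_1,s_2\in(0,w\delta)$ with $R_2(s_2)=\nu R_1(s_1)\ne0$. The exceptional terms form the required $G$, with $c_\omega=R_1(s_1)$. ∎

We say that $f$ *realizes* a labeling $y:S\to\{\pm1\}$ if $y(x)f(x)>0$ for all $x\in S$.

**Theorem 2 (Transfer from atoms to units).** *Suppose that every labeling of an $n$-point set $S$ is realized by a linear combination of at most $\zeta$ clean atoms. Then for every $L$ there are $Ln$ points on which every labeling is realized by a network with $a_0=0$ and at most $L\zeta+C_1n$ units.*

*For ReLU, if each combination has at most $\zeta/2$ coefficients of each sign, then the network has at most $L\zeta/2+C_1n$ output weights of each sign.*

*Proof.* Fix one combination for each labeling of $S$. Only finitely many atoms occur, so one value of $\delta$ serves in lemma 1 and in all uses of lemma 2.

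Given a labeling of $\hat S$, take the combination for its $j$th level, and replace each atom $\omega$ by the unit of lemma 2 divided by $c_\omega$. The result is $G_j+V_j$, where $V_j\in\mathcal V$, and $G_j$ vanishes below level $j$ and realizes the labels on level $j$. Choose positive numbers $\gamma_1,\dots,\gamma_L$ successively, so that on level $j$ the term $\gamma_jG_j$ exceeds $\sum_{i<j}\gamma_iG_i$ in absolute value. Then $\sum_j\gamma_jG_j$ realizes the whole labeling. Lemma 1 cancels $\sum_j\gamma_jV_j$ with at most $C_1n$ units. ∎

**Remark.** As $L$ grows, the number of labels per unit tends to $n/\zeta$. It therefore suffices to find $S$ with $\zeta$ close to $n/(\kappa\log_2n)$.

## 4 A Grid and Its Subsets

This section fixes the grid from which $S$ will be drawn. It also shows that the hyperplanes suitable for a given function can be taken from a short list of families, prepared before $S$ is known.

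### 4.1 Construction of the Grid

Fix $0<\varepsilon<1/100$ and put $c=\lceil100/\varepsilon\rceil$. In sections 4 to 6, $k$ is a sufficiently large integer. Asymptotic notation refers to $k\to\infty$, with $d$ and $\varepsilon$ fixed. Set

$$
\begin{gathered}
\lambda=k^{30},\quad\rho=k^{-3c},\quad K=\lambda/\rho,\quad A=K^{\lceil4d/\varepsilon^2\rceil},\quad D=A^{d-1},\\
M=dK^{d-1}A,\quad N=2k^{10}M,\quad n=\lambda N/2,\quad\Lambda=(\kappa/p)\ln A.
\end{gathered}\tag{4.1}
$$

Apart from $\Lambda$, these are constant multiples of powers of $k$. They satisfy

$$
A^{\varepsilon^2}\ge K^8,\qquad A\le N,\qquad n\le A^{1+\varepsilon},\qquad\ln A\le\Lambda\le\ln D.\tag{4.2}
$$

Choose real numbers $\tau_1,\dots,\tau_{k^{10}}$ such that, for all $l\ne l'$, all $l''$ and all $3\le r\le q$,

$$
\tau_l-\tau_{l'}\notin\mathbb Z,\qquad(1-\xi_r)\tau_l+\xi_r\tau_{l'}-\tau_{l''}\notin\mathbb Z+\xi_r\mathbb Z.\tag{4.3}
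$$

Since $\xi_r>1$, none of these linear forms in $\tau$ is identically zero, so almost every choice works. Define

$$
\begin{aligned}
X&=\{(i,i^2,\dots,i^{d-1},z+\tau_l):i\in[K],\ z\in[M],\ l\in[k^{10}]\},\\
\mathcal H&=\{H(\alpha,b+\tau_l):\alpha\in[A]^{d-1},\ b\in\mathbb Z\cap(-M,M],\ l\in[k^{10}]\}.
\end{aligned}
$$

The points of $X$ are called *sites*, and $l$ is the *layer* of a hyperplane. There are $D$ slopes and $N$ intercepts, so $|\mathcal H|=DN$. Also $|X|=KN/2$ and $n=\rho|X|$.

**Lemma 3.** *The following statements hold for the hyperplanes of $\mathcal H$.*

*(a) Each hyperplane contains at most $K$ sites, and each site lies on exactly one hyperplane of each slope.*

*(b) Two distinct hyperplanes share at most $d-1$ sites.*

*(c) Two distinct sites lie on at most $D/A$ common hyperplanes.*

*(d) If $p=2$, two parallel hyperplanes from different layers form an atom that is clean for $X$.*

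*Proof.* A hyperplane contains at most one site for each $i$. Since $0<\sum_j\alpha_ji^j\le M$, the intercept of the hyperplane of slope $\alpha$ through a site is in the allowed range. This proves (a). A nonzero polynomial in $i$ of degree at most $d-1$ has at most $d-1$ roots, which proves (b). Two sites on a common hyperplane have different values of $i$, so $\alpha_2,\dots,\alpha_{d-1}$ determine $\alpha_1$ and the intercept. This proves (c). Finally, (d) follows from equation 4.3, because for integer $\alpha$ the values of $\ell_\alpha$ on $X$ lie in $\bigcup_l(\mathbb Z+\tau_l)$. ∎

### 4.2 A Short List of Families

**Definition 5 (Regular set and admissible pair).** An $n$-subset $S\subset X$ is regular if $|S\cap H|\le2\lambda$ for all $H\in\mathcal H$. A pair of functions $g:S\to[-k,k]$ and $h:S\to[0,1]$ is admissible if

$$
g^2(S)\ge n/k,\qquad h(S)\le(1+\varepsilon)g^2(S).
$$

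Both functions are extended by zero to $X$.

For a uniformly random $n$-subset, $|S\cap H|$ has mean at most $\lambda$. It exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$, by the Chernoff bound for sampling without replacement (Hoeffding, 1963). Hence at least half of all $n$-subsets are regular.

**Lemma 4.** *There is a list of at most $\exp(n/k^{17})$ pairs $(v,\mathcal F)$, with*

$$
v\ge\varepsilon\lambda/(8k),\qquad\mathcal F\subset\mathcal H,\qquad|\mathcal F|\ge|\mathcal H|/k^4,
$$

*that has the following property. For every regular $S$ and every admissible $(g,h)$, some pair on the list satisfies*

$$
(1-2\varepsilon)v\le g^2(H)\le(1+3\varepsilon)v,\qquad h(H)\le(1+7\varepsilon)v\qquad\text{for all }H\in\mathcal F.\tag{4.4}
$$

*Proof.* **Step 1.** By lemma 3(a), the average of $g^2(H)$ over $\mathcal H$ is $\bar v=g^2(S)/N\ge\lambda/(2k)$. The quantity

$$
(1+3\varepsilon)g^2(H)-h(H)-\varepsilon\bar v
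$$

has average at least $\varepsilon\bar v$ and never exceeds $4\lambda k^2$. It is therefore positive for a fraction at least $\varepsilon/(8k^3)$ of the hyperplanes. These satisfy $h(H)\le(1+3\varepsilon)g^2(H)$ and $\varepsilon\lambda/(4k)\le g^2(H)\le2\lambda k^2$.

There are $O(\log k)$ powers of $1+\varepsilon$ in $[\varepsilon\lambda/(8k),2\lambda k^2]$. For one of them, $v$, at least $|\mathcal H|/k^4$ hyperplanes satisfy

$$
v\le g^2(H)\le(1+\varepsilon)v,\qquad h(H)\le(1+5\varepsilon)v.\tag{4.5}
$$

**Step 2.** Form $T_1$ by keeping each $x\in S$ independently with probability $g(x)^2/k^{20}$. Then $\mathbb E|T_1|\le n/k^{18}$ and $\mathbb E|T_1\cap H|\le2k^{12}$. By Bernstein's inequality, $|T_1\cap H|$ differs from its mean by more than $k^8$ with probability at most $2\exp(-k^4/5)$. By a union bound and Markov's inequality, some $T_1$ satisfies $|T_1|\le3n/k^{18}$ and

$$
\big|k^{20}|T_1\cap H|-g^2(H)\big|\le k^{28}\le\varepsilon v\qquad\text{for all }H\in\mathcal H.
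$$

The same argument gives a set $T_2$ for $h$. Put

$$
\mathcal F=\{H:(1-\varepsilon)v\le k^{20}|T_1\cap H|\le(1+2\varepsilon)v,\ \ k^{20}|T_2\cap H|\le(1+6\varepsilon)v\}.
$$

This family contains every hyperplane satisfying equation 4.5, and its members satisfy equation 4.4. It is determined by $(v,T_1,T_2)$. The number of such triples is at most $O(\log k)\,(|X|+1)^{6n/k^{18}}\le\exp(n/k^{17})$. ∎

## 5 Correlation with Hyperplanes

For a function $g$ with random signs, some hyperplane sums lie far out in the Gaussian tail. This section proves that, on a suitable set $S$, the same is true of every admissible $g$. The function may depend on $S$ in any way. However, its values carry much less information than the positions of the points, so most of its nonzero values remain unpredictable when they are revealed one at a time.

### 5.1 Preliminaries

In sections 5.1 to 5.3 we fix the following data.

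- A pair $(v,\mathcal F)$ from the list of lemma 4.
- A collection $\mathscr S$ of regular sets, containing a fraction at least $\exp(-n/k^{16})$ of all $n$-subsets of $X$.
- For each $S\in\mathscr S$, a function $g=g_S:X\to[-k,k]$ that vanishes outside $S$, takes values in $\lambda^{-1}\mathbb Z$, and satisfies

$$
(1-3\varepsilon)v\le g^2(H)\le(1+3\varepsilon)v\qquad\text{for all }H\in\mathcal F.\tag{5.1}
$$

Probabilities refer to a uniformly random $S\in\mathscr S$.

Let $\mathcal A$ be the following family of atoms. If $p=1$, it is indexed by the members of $\mathcal F$. If $p=2$, it is indexed by the ordered pairs of parallel members of $\mathcal F$ from different layers. In the second case, the Cauchy–Schwarz inequality gives $|\mathcal A|\ge|\mathcal F|^2/D-DN^2/k^{10}$. Let $\mu(x)$ be the fraction of $\omega\in\mathcal A$ with $\omega(x)\ne0$. A site lies in the support of at most $pDN^{p-1}$ atoms, so in both cases

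$$
|\mathcal A|\ge DN^p/k^9,\qquad\mu(x)\le2k^9/N.\tag{5.2}
$$

Neither $\mathcal A$ nor $\mu$ is random.

**Definition 6 (Questions).** A question is a pair $(x,a)$, where $x\in X$ and $a$ is one of the $J=2k\lambda$ nonzero elements of $\lambda^{-1}\mathbb Z\cap[-k,k]$. List all questions $(x_j,a_j)$ in nonincreasing order of the weight $w_j=\mu(x_j)a_j^2$, and put

$$
Y_j=\mathbf 1[g(x_j)=a_j],\qquad\pi_j=\mathbb E[Y_j\mid Y_1,\dots,Y_{j-1}].
$$

Question $j$ is *tame* if $\pi_j\le\beta:=k^{-2c}$, and *wild* otherwise. Let $\iota(x)=1$ if $g(x)\ne0$ and the question $(x,g(x))$ is tame, and let $\iota(x)=0$ otherwise.

### 5.2 Unpredictability of the Values

**Lemma 5.** *We have $\mathbb E\sum_x\mu(x)g(x)^2\iota(x)\ge(1-5\varepsilon)pv$.*

*Proof.* Fix $i$. Let $s$ and $s'$ be the expected numbers of tame and of wild questions $j\le i$ with $Y_j=1$. Tameness is determined by the earlier answers, so $s$ and $s'$ are also the expected sums of $\pi_j$ over the tame and the wild $j\le i$. We estimate the entropy $\mathrm{Ent}$ of $(Y_1,\dots,Y_i)$, with natural logarithms, in two ways.

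An answer string with $r$ ones specifies $r$ distinct sites of $S$. A uniformly random $n$-subset contains these sites with probability at most $\rho^r$. The string therefore has probability at most $\exp(n/k^{16})\rho^r$, and

$$
\mathrm{Ent}\ge(s+s')\ln(1/\rho)-n/k^{16}.
$$

By the chain rule, $\mathrm{Ent}\le\mathbb E\sum_{j\le i}\pi_j\ln(e/\pi_j)$. A wild term is at most $\pi_j\ln(e/\beta)$. For a tame term, use $\pi\ln(e/\pi)\le\pi\ln(1/\rho')+\rho'$, which follows from $\ln t\le t-1$, with $\rho'=\rho k^{-50}$. Since $\rho'J|X|=2n/k^{19}$,

$$
\mathrm{Ent}\le s'\ln(e/\beta)+s\ln(1/\rho')+2n/k^{19}.
$$

The two estimates give $s'(c\ln k-1)\le50s\ln k+2n/k^{16}$, and hence $s'\le\varepsilon s+n/k^{16}$.

This holds for every $i$, and the weights are nonnegative and nonincreasing. Summation by parts gives

$$
\mathbb E\sum_{j\text{ wild}}w_jY_j\le\varepsilon\,\mathbb E\sum_{j\text{ tame}}w_jY_j+w_1n/k^{16}.
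$$

By equation 5.2, the last term is at most $\lambda/k^5=o(v)$. By equation 5.1, $\sum_jw_jY_j=\sum_x\mu(x)g(x)^2\ge(1-3\varepsilon)pv$. So the expected tame sum is at least $((1-3\varepsilon)pv-o(v))/(1+\varepsilon)$, which proves the lemma. ∎

### 5.3 Martingale Weights

Define martingale differences and a tilt parameter by

$$
\eta_j=a_j(Y_j-\pi_j)\mathbf 1[\pi_j\le\beta],\qquad\theta=\sqrt{2(1-8\varepsilon)\Lambda/v}.
$$

Then $|\theta\eta_j|\le\theta k=o(1)$. Since $(Y_j-\pi_j)^2\le Y_j+\pi_j^2$, every $H\in\mathcal F$ satisfies

$$
\sum_{j:\,x_j\in H}\eta_j^2\le g^2(H)+KJk^2\beta^2\le(1+4\varepsilon)v,\tag{5.3}
$$

where we used $KJk^2\beta^2=2k^{63-c}$. For $\omega\in\mathcal A$ and $x\in X$, define the positive weights

$$
W^\pm_\omega=\prod_j\big(1\pm\theta\,\omega(x_j)\eta_j\big),\qquad W^\pm_{\omega,x}=\prod_{j:\,x_j\ne x}\big(1\pm\theta\,\omega(x_j)\eta_j\big).
$$

Each has mean one. The next lemma shows that their averages are concentrated.

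**Lemma 6.** *For either sign, every site $x$, and every fixed family $\mathcal G\subset\{\omega\in\mathcal A:\omega(x)\ne0\}$,*

$$
\mathbb E\Big|\sum_{\omega\in\mathcal G}(W^\pm_{\omega,x}-1)\Big|\le15DN^{p-1}A^{-\varepsilon^2}.\tag{5.4}
$$

*Moreover,*

$$
\mathbb E\Big|\sum_{\omega\in\mathcal A}(W^\pm_\omega-1)\Big|\le15DN^pA^{-\varepsilon^2}.\tag{5.5}
$$

*Proof.* We prove both bounds together. For the first, put $\Theta=DN^{p-1}$ and call $x$ the omitted site. For the second, put $\Theta=DN^p$ and $\mathcal G=\mathcal A$, and omit no site. In both cases $|\mathcal G|\le2\Theta$ and $\Theta\ge A^\kappa$. Write $W_\omega$ for the weight in question.

**Step 1: truncation.** The weight $W_\omega$ is a product of $p$ factors $U_1,\dots,U_p$, one for each hyperplane of $\omega$. Each factor is the final value of a positive martingale indexed by the questions. Stop each of these martingales separately when it first exceeds $\Gamma=e^{(1-\varepsilon)\Lambda}$. Denote the stopped values by $\tilde U_r\le2\Gamma$ and their product by $\tilde W_\omega$.

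A product of such processes over disjoint sets of sites is again a martingale of mean one, because at most one factor changes at each question. In particular, $\mathbb E\tilde W_\omega=1$.

For all sufficiently small $|t|$, expanding the logarithms gives

$$
(1+t)^{1+\varepsilon}\le\big(1+(1+\varepsilon)t\big)\exp\big(\varepsilon(1+2\varepsilon)t^2/2\big).
$$

Let $U'_r$ be defined like $U_r$ with $(1+\varepsilon)\theta$ in place of $\theta$, and stopped at the same time as $\tilde U_r$. Equation 5.3 and the inequality $(1+2\varepsilon)(1+4\varepsilon)(1-8\varepsilon)\le1-2\varepsilon$ imply

$$
\tilde U_r^{1+\varepsilon}\le U'_r\,e^{\varepsilon(1-2\varepsilon)\Lambda}.
$$

Multiplying by the other factor, if there is one, and taking expectations gives $\mathbb E[\tilde W_\omega\tilde U_r^\varepsilon]\le e^{\varepsilon(1-2\varepsilon)\Lambda}$.

Let $\Omega$ be the event that some $\tilde U_r$ exceeds $\Gamma$. Outside $\Omega$ we have $W_\omega=\tilde W_\omega$, and both variables have mean one. Therefore

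$$
\mathbb E|W_\omega-\tilde W_\omega|\le2\,\mathbb E[\tilde W_\omega\mathbf 1_\Omega]\le2\Gamma^{-\varepsilon}\sum_{r=1}^p\mathbb E[\tilde W_\omega\tilde U_r^\varepsilon]\le4e^{-\varepsilon^2\Lambda}\le4A^{-\varepsilon^2}.\tag{5.6}
$$

**Step 2: covariances.** Fix $\omega\in\mathcal G$. If the supports of $\omega$ and $\omega'$ share no site other than the omitted one, then $\tilde W_\omega$ and $\tilde W_{\omega'}$ are uncorrelated. The remaining $\omega'\in\mathcal G$ are of three kinds.

(i) *The atoms have the same hyperplanes.* There are at most two such $\omega'$. Each covariance is at most $(2\Gamma)^p\le4A^{(1-\varepsilon)\kappa}\le4\Theta A^{-\varepsilon}$.

(ii) *We have $p=2$, and the atoms have exactly one hyperplane in common.* There are at most $4N\le4\Theta/D$ such $\omega'$. Bound one of the two factors belonging to the common hyperplane by $2\Gamma$. The other three factors belong to distinct parallel hyperplanes, so their product has mean one. By equation 4.2, each covariance is at most $2\Gamma\le2DA^{-\varepsilon}$.

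(iii) *The atoms have different slopes and share a site that is not omitted.* By lemma 3(b), their supports share at most $4d$ sites. At a question about a shared site, the product of the two stopped processes grows in conditional mean by a factor at most $1+\theta^2k^2\beta\le1+\beta$. At every other question its conditional mean is unchanged. So each covariance is at most $(1+\beta)^{4dJ}-1\le1$.

To count the atoms of the third kind, fix one of the at most $2K$ sites $x'$ in the support of $\omega$ that are not omitted. In the case of equation 5.5, at most $pDN^{p-1}\le2\Theta/A$ atoms have $x'$ in their support. In the case of equation 5.4, the support must contain both $x$ and $x'$. By lemma 3(c), at most $p(D/A)N^{p-1}\le2\Theta/A$ atoms have both sites on one hyperplane. If $p=2$, at most $2D\le2\Theta/A$ further atoms have them on different hyperplanes. So there are at most $8K\Theta/A\le8\Theta A^{-\varepsilon}$ atoms of the third kind.

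Each kind thus contributes at most $8\Theta A^{-\varepsilon}$. Summing over $\omega$ gives

$$
\operatorname{Var}\sum_{\omega\in\mathcal G}\tilde W_\omega\le48\,\Theta^2A^{-\varepsilon}.
$$

Together with equation 5.6, this bounds the expectation in the lemma by $7\Theta A^{-\varepsilon/2}+8\Theta A^{-\varepsilon^2}\le15\Theta A^{-\varepsilon^2}$. ∎

### 5.4 Existence of Large Correlations

**Definition 7 (Move).** If $p=1$, a move is a difference $\mathbf 1_H-\mathbf 1_{H'}$ with $H,H'\in\mathcal H$. If $p=2$, a move is $\pm\omega$, where $\omega$ is an atom as in lemma 3(d).

In both cases a move takes values in $\{0,\pm1\}$, is supported on two hyperplanes of $\mathcal H$, and uses $2/p$ clean atoms.

**Theorem 3 (Large correlation).** *There is a regular set $S$ with the following property. For every admissible pair $(g,h)$, there are a move $u$ and a number $v\ge\lambda/k^2$ such that*

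$$
\langle g,u\rangle\ge2(1-11\varepsilon)\sqrt{2\Lambda v},\qquad\langle h,u^2\rangle\le2(1+7\varepsilon)v.\tag{5.7}
$$

*Proof.* Suppose not. For each regular $S$, choose an admissible pair for which the conclusion fails, and assign to it a pair $(v,\mathcal F)$ by lemma 4. Let $\mathscr S$ consist of the sets that receive the most frequent pair. It contains a fraction at least $\frac12\exp(-n/k^{17})\ge\exp(-n/k^{16})$ of all $n$-subsets.

Round the values of each chosen $g$ toward zero to multiples of $1/\lambda$. This decreases $g^2(H)$ by at most $4k\le\varepsilon v$, and changes $\langle g,u\rangle$ by at most $4$ for every move $u$. The rounded functions, still denoted by $g$, satisfy the assumptions of section 5.1. We will compare the two weighted averages

$$
I^\pm=\frac1{|\mathcal A|}\sum_{\omega\in\mathcal A}W^\pm_\omega\,\langle g,\omega\rangle.
$$

For $s\in\{\pm1\}$, let $\mu_s(x)$ be the fraction of $\omega\in\mathcal A$ with $\omega(x)=s$, and put $B_x^s=\prod_{j:\,x_j=x}(1+s\theta\eta_j)$. At most one question about $x$ has the answer $1$, and every other question about $x$ has $|\theta\eta_j|\le\beta$. Hence

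$$
B_x^s=1+s\theta g(x)\iota(x)+O(J\beta),\qquad0<B_x^s\le2.\tag{5.8}
$$

Separating the factors that belong to $x$, we have

$$
I^\pm=\sum_{x\in X}g(x)\sum_{s\in\{1,-1\}}sB_x^{\pm s}\cdot\frac1{|\mathcal A|}\sum_{\omega:\,\omega(x)=s}W^\pm_{\omega,x}.
$$

Replace the last factor by $\mu_s(x)$. By equations 5.2 and 5.4, the expected absolute error is

$$
O\big(|X|\cdot k\cdot k^9N^{-1}A^{-\varepsilon^2}\big)=O(k^{10}KA^{-\varepsilon^2})=o(1).
$$

Next insert equation 5.8. Its error term contributes $O(J\beta\lambda k)=o(1)$, because regularity gives $\sum_x\mu(x)|g(x)|\le4\lambda k$. Thus

$$
\mathbb EI^\pm=\mathbb E\sum_xg(x)\big(\mu_1(x)-\mu_{-1}(x)\big)\pm\theta\,\mathbb E\sum_x\mu(x)g(x)^2\iota(x)+o(1).
$$

The first term is the same for both signs. Lemma 5 gives

$$
\mathbb E[I^+-I^-]\ge2(1-5\varepsilon)p\theta v-o(1).\tag{5.9}
$$

Let $Z^\pm=|\mathcal A|^{-1}\sum_\omega W^\pm_\omega$. The weights are positive and $|\langle g,\omega\rangle|\le4\lambda k$, so

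$$
I^+-I^-\le\max_{\omega\in\mathcal A}\langle g,\omega\rangle-\min_{\omega\in\mathcal A}\langle g,\omega\rangle+4\lambda k\big(|Z^+-1|+|Z^--1|\big).
$$

By equations 5.2 and 5.5, the last term has expectation $O(k^{40}A^{-\varepsilon^2})=o(1)$. Hence, for some $S\in\mathscr S$, there are $\omega^+,\omega^-\in\mathcal A$ with

$$
\langle g,\omega^+\rangle-\langle g,\omega^-\rangle\ge2(1-5\varepsilon)p\theta v-1.
$$

If $p=1$, take $u=\omega^+-\omega^-$. If $p=2$, let $u$ be whichever of $\omega^+$ and $-\omega^-$ has the larger inner product with $g$. In both cases $\langle g,u\rangle\ge2(1-5\varepsilon)\theta v-1$.

Since $\theta v\ge(1-5\varepsilon)\sqrt{2\Lambda v}$ and $v\to\infty$, the first inequality of equation 5.7 holds even after the rounding is undone. The second follows from equation 4.4. This contradicts the choice of the admissible pair for $S$. ∎

## 6 Realization of All Labelings

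We now fit a labeling by adding moves greedily. The loss starts at $\ln2$ per point, and each move lowers it by almost $2\Lambda$. The probit loss is used because, after a rescaling that costs no atoms, its gradient and curvature form an admissible pair.

### 6.1 The Probit Loss

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\psi=-\ln\Phi$ and $\chi=-\psi'=\phi/\Phi$.

**Lemma 7.** *There is an absolute constant $C$ such that, for all real $z$:*

*(a) $\psi''(z)=\chi(z)^2+z\chi(z)$, $\ 0<\psi''(z)<1$ and $|\psi'''(z)|\le C$;*

*(b) $\chi(z)\le1+\sqrt{2\psi(z)}$;*

*(c) $\psi(z)\le C\big(\chi(z)^2+\psi''(z)\big)$.*

*Proof.* The identity in (a) follows from $\phi'(z)=-z\phi(z)$. We also have $\Phi(z)=\phi(z)\int_0^\infty e^{zt-t^2/2}\,dt$. Let $T$ have density proportional to this integrand on $(0,\infty)$. Differentiation gives

$$
\chi(z)+z=\mathbb ET>0,\qquad\psi''(z)=1-\operatorname{Var}T,\qquad\psi'''(z)=-\mathbb E(T-\mathbb ET)^3.
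$$

For $z\le0$, the variable $T$ is stochastically dominated by the absolute value of a standard normal variable. For $z\ge0$, the variable $T-z$ is a standard normal variable conditioned on an event of probability at least $1/2$. So the third central moment is bounded, and (a) follows.

By (a), $-1<\chi'<0$, and $\chi(0)<1$. Hence $\chi(z)\le1+\max\{0,-z\}$. Since $\psi(z)\ge z^2/2$ for $z\le0$, (b) follows.

The ratio $\psi/(\chi^2+\psi'')$ is continuous. As $z\to-\infty$, we have $\psi(z)\sim z^2/2$ and $\chi(z)>|z|$. As $z\to\infty$, we have $\psi(z)\sim\phi(z)/z$ and $\psi''(z)\ge z\phi(z)$. So the ratio is bounded, which is (c). ∎

### 6.2 Greedy Construction

**Theorem 4 (Shattering by atoms).** *Every labeling of the set $S$ of theorem 3 is realized by a linear combination of at most*

$$
\zeta=\frac{n}{(1-32\varepsilon)\,\kappa\log_2n}\tag{6.1}
$$

*clean atoms. If $p=1$, at most $\zeta/2$ coefficients of each sign are needed.*

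*Proof.* Fix a labeling $y$. For $f:S\to\mathbb R$, put

$$
z_x=y(x)f(x),\qquad V(f)=\sum_{x\in S}\psi(z_x),\qquad g(x)=y(x)\chi(z_x),\qquad h(x)=\psi''(z_x).
$$

Start from $f=0$, where $V=n\ln2$, and repeat the following steps.

**Step 1: rescaling.** Replace $f$ by $tf$, where $t\ge1$ is the smallest number for which the rescaled function satisfies $\sum_xz_x\chi(z_x)\le1$. This sum equals $-t\frac{d}{dt}V(tf)$. Such a $t$ exists, since otherwise $V(tf)\le V(f)-\ln t$ would become negative. The step does not increase $V$. By lemma 7(a), afterwards

$$
h(S)\le g^2(S)+1.\tag{6.2}
$$

**Step 2: a point of large loss.** If $\psi(z_x)>k$ for some $x$, add a multiple of a singleton atom to make $f(x)=0$, and return to step 1. This lowers $V$ by at least $k/2$.

**Step 3: a move.** Otherwise $|g|\le k$, by lemma 7(b). If $g^2(S)<n/k$, stop. If not, $(g,h)$ is admissible by equation 6.2. Take $u$ and $v$ from theorem 3, replace $f$ by $f+\gamma u$ with $\gamma=\sqrt{2\Lambda/v}$, and return to step 1.

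A move is nonzero on at most $4\lambda$ points of $S$, and $\gamma^3\lambda=o(1)$ because $v\ge k^{28}$. By Taylor's formula and equation 5.7,

$$
\begin{aligned}
V(f)-V(f+\gamma u)&\ge\gamma\langle g,u\rangle-\tfrac12\gamma^2\langle h,u^2\rangle-O(\gamma^3\lambda)\\
&\ge4(1-11\varepsilon)\Lambda-2(1+7\varepsilon)\Lambda-o(1)\\
&\ge2(1-30\varepsilon)\Lambda.
\end{aligned}
$$

Since $V\ge0$, the procedure stops. Step 2 uses $O(n/k)$ atoms in total. The number of atoms used in step 3 is at most

$$
\frac2p\cdot\frac{n\ln2}{2(1-30\varepsilon)\Lambda}=\frac{n}{(1-30\varepsilon)\kappa\log_2A}\le\frac{(1+\varepsilon)\,n}{(1-30\varepsilon)\kappa\log_2n}.
$$

At the end, lemma 7(c) and equation 6.2 give $V\le C(2g^2(S)+1)=O(n/k)$. Each point with $z_x\le0$ contributes at least $\ln2$ to $V$. So $O(n/k)$ further singleton atoms make all $z_x$ positive.

Finally, $n/k=o(n/\log n)$ and $(1+\varepsilon)(1-32\varepsilon)<1-30\varepsilon$, which gives equation 6.1. If $p=1$, each move contributes one positive and one negative coefficient, and rescaling preserves signs. The same estimate then bounds the number of coefficients of each sign by $\zeta/2$. ∎

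## 7 Exact Asymptotics

This section combines the preceding results, first in fixed dimension and then uniformly in the dimension.

### 7.1 Fixed Input Dimension

**Theorem 5 (VC dimension and pseudo-dimension).** *Let $d\ge2$ be fixed, and let $\sigma$ be piecewise polynomial. Put $\kappa=d-1$ if $\sigma$ has exactly one breakpoint. Put $\kappa=d$ if $\sigma$ is continuous and has at least two breakpoints. In both cases,*

$$
\lim_{m\to\infty}\frac{\operatorname{VC}\mathfrak N_\sigma(d,m)}{m\log_2m}=\lim_{m\to\infty}\frac{\operatorname{Pdim}\mathfrak N_\sigma(d,m)}{m\log_2m}=\kappa.
$$

*Proof.* The VC dimension is at most the pseudo-dimension, and theorem 1 gives the upper bound.

For the lower bound, fix $\varepsilon$. Given $m$, take the largest $k$ for which the number $n$ of equation 4.1 is at most $m/\log_2m$. Since $n$ is a constant multiple of a fixed power of $k$, we have $\log_2n\sim\log_2m$. Take $S$ and $\zeta$ from theorem 4, and put

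$$
L=\lfloor(m-2C_1n)/\zeta\rfloor.\tag{7.1}
$$

Both $n$ and $\zeta$ are $o(m)$, so $L\sim m/\zeta$. By theorem 2, networks with at most $m$ units realize every labeling of a set of

$$
Ln=(1-o(1))(1-32\varepsilon)\,\kappa m\log_2m
$$

points. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Example.** A ReLU network has VC dimension $(1+o(1))m\log_2m$ in the plane and $(2+o(1))m\log_2m$ in $\mathbb R^3$. These are the two cases left open by DeVore, Hanin and Petrova (2021).

**Remark.** The labelings are realized with strict signs on a finite set. Rescaled softplus, GELU and SiLU units converge pointwise to ReLU units. So the lower bound $(d-1-o(1))m\log_2m$ also holds for these activation functions.

### 7.2 Arbitrary Input Dimension

**Corollary 1 (Uniformity for ReLU networks).** *For $\sigma(t)=\max\{0,t\}$,*

$$
\lim_{m\to\infty}\ \sup_{d\ge2}\ \left|\frac{\operatorname{VC}\mathfrak N_\sigma(d,m)}{(d-1)\,m\log_2m}-1\right|=0,
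$$

*and the same holds for the pseudo-dimension.*

*Proof.* The upper bound of theorem 1 is already uniform. For the lower bound, fix $d_0\ge2$, and let $\hat S\subset\mathbb R^{d_0}$ be the set constructed in the proof of theorem 5. By theorems 2 and 4 and equation 7.1, each labeling of $\hat S$ is realized with $a_0=0$ and at most $m/2$ output weights of each sign. By positive homogeneity, and after adding zero units, we may take $\lfloor m/2\rfloor$ output weights equal to $1$ followed by $\lfloor m/2\rfloor$ equal to $-1$, whatever the labeling.

Select $s=\lfloor d/(d_0+1)\rfloor$ disjoint blocks of $d_0+1$ coordinates of $\mathbb R^d$. In each block place the points $(x,1)$ for $x\in\hat S$, with zeros in all other coordinates. Given a labeling of all these points, take a network for each block. Form the $i$th unit on $\mathbb R^d$ by concatenating the $s$ vectors $(w_i,b_i)$, with bias zero. On each block, the resulting network agrees with the network chosen for that block. So the VC dimension is at least $s|\hat S|$.

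If $d\ge(d_0+1)^2$, then $s(d_0-1)\ge(1-3/d_0)d$. The ratio in the corollary is then at least $(1-3/d_0)(1-32\varepsilon)-o(1)$, where $o(1)$ does not depend on $d$. Theorem 5 covers the finitely many smaller $d$. Since $d_0$ and $\varepsilon$ are arbitrary, the corollary follows. ∎

## 8 Highlights for Network Capacity

The proofs give the following account of how many labels a unit can store.

I. **Origin of the constant.** A unit with one breakpoint can cut $n$ points in about $n^d$ ways. The order of the $m$ units carries no information, which removes about $\log_2m$ bits from each. With $n=m^{1+o(1)}$, about $(d-1)\log_2m$ bits remain, and asymptotically all of them can be used.

II. **Role of the activation function.** A second breakpoint makes the length of the weight vector visible as the distance between two parallel cuts, and adds $\log_2m$ bits per unit. Further breakpoints and higher polynomial degrees do not change the leading term.

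III. **Cost of nonlocality.** The effect of a unit away from its cuts is polynomial on each stack. A vanishing fraction of the units cancels this effect for all the others.

IV. **Unfavorable labelings.** On a suitable sparse subset of a grid, no labeling forces the greedy construction to lose a constant factor. The positions of the points carry far more information than any labeling or gradient defined on them.

## 9 Discussion

Theorem 5 determines the leading term of the VC dimension of one hidden layer in every fixed dimension $d\ge2$, for threshold units and for all continuous piecewise polynomial activation functions with at least one breakpoint. For ReLU, corollary 1 removes the restriction on the dimension.

The shattered sets are not explicit, and the construction uses output weights of very different sizes. We give no rate for the error term of the lower bound. Discontinuous activation functions with several breakpoints are not covered, because lemma 2 uses continuity to equalize two jumps. Two further questions arise.

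**Problem 1.** For ReLU networks and fixed $d\ge2$, is the VC dimension $(d-1)m\log_2m+O(m\log\log m)$?

**Problem 2.** Does the leading constant remain $d-1$ if the points lie in the unit ball, the output must have absolute value at least one on them, and all weights are bounded by a polynomial in $m$?

Theorem 1 gives the upper half of the estimate in problem 1. Problem 2 asks how much of the capacity found here is available at moderate numerical precision.
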